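\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathtools}
\usepackage{bm}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\bra}[1]{\langle {#1} |}
\newcommand{\ket}[1]{| {#1} \rangle}
\newcommand{\op}[2]{| {#1} \rangle\!\langle {#2} |}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\IF}{\widehat{I}_F}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the RLD Fisher Information Bound for Sequential Multiparameter Channel Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
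\maketitle

\begin{abstract}
Noise limits how well the parameters of a quantum channel can be learned from $n$ adaptive uses. For a differentiable family of finite-dimensional channels, Katariya and Wilde showed that every sequential strategy with an unbiased estimator has weighted mean-squared error at least $1/(nJ)$, where $J$ is the right logarithmic derivative (RLD) Fisher information value of a single use. We give a short, elementary proof of this theorem. We factor the derivative of the channel with a Stinespring isometry on one side only. The $n$ uses then contribute mutually orthogonal vectors, and the bound follows from the Pythagorean theorem and one Cauchy--Schwarz inequality. The proof covers singular Choi operators and all positive semi-definite, unit-trace weight matrices, including complex and singular ones. It requires no Cram\'er--Rao bound for states, data processing, operator convexity, or amortization.
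\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who probes an unknown device $n$ times with independent probes can expect a mean-squared error of order $1/n$. With entanglement or coherent control, some quantum devices allow an error of order $1/n^2$, known as Heisenberg scaling \cite{GLM06}. It is therefore useful to have bounds that hold for all adaptive experiments and can be evaluated on one use of the device.

Katariya and Wilde \cite{KW21b} found such a bound for multiparameter estimation. Consider a differentiable family of finite-dimensional channels and a positive semi-definite weight matrix $W$ of unit trace. Their theorem says that an unbiased estimator based on $n$ sequential uses satisfies $\Tr[W\Cov(\bth)]\geq 1/(nJ)$, where $J$ is the right logarithmic derivative (RLD) Fisher information value of the channel. Their proof follows the RLD Fisher information of the probe through the experiment by means of a chain rule.

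In this paper, we prove the same theorem without evaluating the Fisher information of any state that occurs in the experiment. Lemma~\ref{lem:factor} reads the definition of $J$ as a norm bound on certain operators whose ranges are orthogonal to that of a Stinespring isometry. Theorem~\ref{thm:main} inserts these operators into the purified experiment and applies the Cauchy--Schwarz inequality. These two short proofs are the entire argument. They rely only on linear algebra and the Choi, Kraus, and Stinespring representations of a channel \cite{Wat18}.

The idea of purifying the experiment so that cross terms between different uses vanish is not ours; we discuss its sources in Section~\ref{sec:estimation}. Our contribution is a one-sided form of this idea, which matches the definition of the RLD value exactly and removes the intermediate results that earlier proofs pass through. After the main theorem, we show that it also gives the chain rule and the explicit formula for $J$, and we work out an example with a complex weight matrix.

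\section{Parameter Estimation}\label{sec:estimation}

All Hilbert spaces are finite-dimensional, and identity operators on spectator systems are omitted. Let $\{\cN^{\bth}_{A\to B}\}_{\bth}$ be a family of channels that is differentiable in $\bth=[\theta_1\ \cdots\ \theta_D]^T\in\mathbb{R}^D$. We fix a value of $\bth$, at which all quantities and all derivatives $\partial_k\coloneqq\partial/\partial\theta_k$ are evaluated.

A sequential strategy with $n$ uses consists of an initial state $\rho_{R_1A_1}$, channels $\mathcal{S}^t$ from $R_tB_t$ to $R_{t+1}A_{t+1}$ for $1\leq t<n$, a measurement $\{\Lambda_x\}_x$ on $R_nB_n$, and an estimator $\hat{\bth}(x)\in\mathbb{R}^D$. None of these depends on the unknown parameter, and the memory systems $R_t$ can be arbitrarily large. The final state and the outcome distribution are
\begin{equation}\label{eq:final-state}
\omega^{\bth}\coloneqq(\cN^{\bth}\circ\mathcal{S}^{n-1}\circ\cdots\circ\mathcal{S}^1\circ\cN^{\bth})(\rho_{R_1A_1}),
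\qquad
p_{\bth}(x)\coloneqq\Tr[\Lambda_x\omega^{\bth}].
\end{equation}
For a continuous outcome, sums over $x$ are to be read as integrals. The error is described by the matrix
\begin{equation}
[\Cov(\bth)]_{j,k}\coloneqq\sum_x p_{\bth}(x)\,(\hat\theta_j(x)-\theta_j)(\hat\theta_k(x)-\theta_k).
\end{equation}
We assume only that the estimator is locally unbiased, in the sense that
\begin{equation}\label{eq:unbiased}
\sum_x(\hat\theta_j(x)-\theta_j)\,\partial_kp_{\bth}(x)=\delta_{j,k}\qquad\forall j,k.
\end{equation}
For an unbiased estimator, this is the result of differentiating $\sum_x\hat\theta_j(x)p_{\bth}(x)=\theta_j$ and $\sum_xp_{\bth}(x)=1$. A weight matrix $W$ is a positive semi-definite $D\times D$ matrix with $\Tr[W]=1$. As in \cite{KW21b}, its entries may be complex.

The RLD bound for states goes back to Yuen and Lax \cite{YL73} (see also \cite{Hol11}), and our last step is a version of its standard Cauchy--Schwarz proof. Hayashi \cite{Hay11} obtained the channel bound for one parameter and parallel strategies, using trace preservation to cancel cross terms. Katariya and Wilde extended it to sequential strategies \cite{KW21a} and then to several parameters \cite{KW21b}. The latter proof combines the matrix Cram\'er--Rao bound for states, the operator Jensen inequality, a Choi-operator formula for $J$, a chain rule derived from the transformer inequality, data processing, and a telescoping argument for the amortized information.

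The work closest to ours uses the purification method of Fujiwara and Imai \cite{FI08}, which was developed for adaptive strategies in \cite{DM14,ZJ21,KGAD23}. There one bounds the symmetric logarithmic derivative (SLD) Fisher information in terms of derivatives of Kraus operators, and a condition called $\beta=0$ removes the cross terms. Ko{\l}ody\'nski and Demkowicz-Dobrza\'nski \cite{KD13} showed that the RLD bound corresponds to a particular choice of these derivatives. Albarelli and Demkowicz-Dobrza\'nski \cite[Theorem~2 and Appendix~E\,2]{AD22} extended this to several parameters with real weights; see also \cite[Eq.~(14)]{Hay26} for one parameter. This route needs the SLD Cram\'er--Rao bound, the purification bound on the SLD information, a bound for adaptive strategies, and a differentiable Kraus representation whose derivative is matched to the Choi-operator formula. It can give tighter bounds for real weights, but it does not give the theorem for complex weights (Section~\ref{sec:example}).

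Two recent papers establish RLD bounds for strategies without a definite causal order, which we do not consider. Huang and Wilde \cite{HW26} treat one parameter, by applying an inequality for the geometric R\'enyi divergence to small perturbations of the channel. Hayashi and Ouyang \cite{HO26} treat several parameters with real weights, under rank and support conditions, using testers and conic programming.

\section{Right Logarithmic Derivative}

We recall the definitions from \cite{KW21b}. Decompose the weight matrix, and introduce the corresponding complex directional derivatives:
\begin{equation}
W=\sum_{r=1}^D\op{w_r}{w_r},\qquad \nabla_r\coloneqq\sum_{k=1}^D\langle k|w_r\rangle\,\partial_k .
\end{equation}
The RLD Fisher information value of a differentiable family of states is
\begin{equation}\label{eq:state-value}
\IF(\bth,W;\{\rho^{\bth}\}_{\bth})\coloneqq\sum_{j,k}\bra{k}W\ket{j}\Tr[(\partial_j\rho)\rho^{-1}(\partial_k\rho)]
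=\sum_r\Tr[(\nabla_r\rho)^\dag\rho^{-1}(\nabla_r\rho)],
\end{equation}
where $\rho=\rho^{\bth}$ and the inverse is taken on the support, provided that
\begin{equation}\label{eq:finite}
\operatorname{ran}(\nabla_r\rho)\subseteq\operatorname{supp}(\rho)\qquad\forall r.
\end{equation}
Otherwise the value is $+\infty$. In \cite{KW21b}, condition \eqref{eq:finite} appears as the requirement that $\sum_{j,k}\bra{k}W\ket{j}(\partial_k\rho)(\partial_j\rho)$ vanish on the kernel of $\rho$. The two forms are equivalent because this operator equals $\sum_r(\nabla_r\rho)(\nabla_r\rho)^\dag$.

The RLD Fisher information value of the channel family is
\begin{equation}\label{eq:channel-value}
J\equiv\IF(\bth,W;\{\cN^{\bth}\}_{\bth})\coloneqq\sup_{\rho_{RA}}\IF(\bth,W;\{\cN^{\bth}_{A\to B}(\rho_{RA})\}_{\bth}),
\end{equation}
where the supremum is over parameter-independent states, with $R$ arbitrary.

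\subsection{One-Sided Factorization for Quantum Channels}

Let $\ket{\Gamma}_{RA}\coloneqq\sum_i\ket{i}_R\ket{i}_A$ with $R\simeq A$, and let $\Gamma^{\cN}_{RB}\coloneqq\cN^{\bth}(\op{\Gamma}{\Gamma})$ be the Choi operator. If $J<\infty$, then $\Gamma^{\cN}$ satisfies \eqref{eq:finite}, since it is proportional to the output for a maximally entangled input.

\begin{lemma}\label{lem:factor}
Suppose that $\Gamma^{\cN}$ satisfies \eqref{eq:finite}. Then there are an isometry $V$ and operators $U_1,\ldots,U_D$, all from $A$ to $BE$, such that for every operator $X$ on $A$,
\begin{equation}\label{eq:factor}
\cN^{\bth}(X)=\Tr_E[VXV^\dag],\qquad(\nabla_r\cN^{\bth})(X)=\Tr_E[VXU_r^\dag],
\end{equation}
and such that
\begin{equation}\label{eq:orth-norm}
U_r^\dag V=0\quad\forall r,\qquad\quad\sum_rU_r^\dag U_r\leq J\,I_A .
\end{equation}
\end{lemma}

\begin{proof}
Choose linearly independent Kraus operators $K_a$ for $\cN^{\bth}$. The vectors $K_a\ket{\Gamma}$ span the support of $\Gamma^{\cN}$, and every vector on $RB$ has the form $L\ket{\Gamma}$ for an operator $L$ from $A$ to $B$. So \eqref{eq:finite} lets us write
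\begin{equation}
\nabla_r\Gamma^{\cN}=\sum_aK_a\op{\Gamma}{\Gamma}L_{r,a}^\dag .
\end{equation}
A linear map is determined by its Choi operator, so \eqref{eq:factor} holds with $V\coloneqq\sum_aK_a\otimes\ket{a}_E$ and $U_r\coloneqq\sum_aL_{r,a}\otimes\ket{a}_E$. Differentiating $\Tr[\cN^{\bth}(X)]=\Tr[X]$ gives $\Tr[XU_r^\dag V]=0$ for all $X$, which means that $U_r^\dag V=0$.

Now let $\ket{\chi}_{RA}$ be any unit vector of full Schmidt rank, and set $\rho\coloneqq\cN^{\bth}(\op{\chi}{\chi})$. The vectors $\ket{k_a}\coloneqq K_a\ket{\chi}$ are linearly independent, and $\rho=\sum_a\op{k_a}{k_a}$. Comparing coefficients in $\rho\rho^{-1}\ket{k_b}=\ket{k_b}$ shows that $\bra{k_a}\rho^{-1}\ket{k_b}=\delta_{a,b}$. Since $\nabla_r\rho=\sum_a\op{k_a}{\chi}L_{r,a}^\dag$, we obtain
\begin{equation}\label{eq:sandwich}
(\nabla_r\rho)^\dag\rho^{-1}(\nabla_r\rho)=\sum_aL_{r,a}\op{\chi}{\chi}L_{r,a}^\dag .
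\end{equation}
Take the trace and sum over $r$. By the definition of $J$, this gives $\bra{\chi}\sum_rU_r^\dag U_r\ket{\chi}\leq J$. Vectors of full Schmidt rank are dense among the unit vectors, and so $\sum_rU_r^\dag U_r\leq J\,I_A$.
\end{proof}

\begin{remark}
When $\ket{w_r}$ is real, $U_r/2$ can serve as a derivative of $V$. It is the choice associated with the RLD bound in \cite{KD13,AD22}, and $U_r^\dag V=0$ is the condition $\beta=0$. We never need $U_r$ to be a derivative of anything. For this reason we do not have to construct a differentiable Kraus representation, and complex directions need no separate treatment.
\end{remark}

\section{Single-letter Quantum Cram\'er--Rao Bound}

We can now prove the main theorem of \cite{KW21b}, with the conventions $1/\infty=0$ and $1/0=\infty$.

\begin{theorem}\label{thm:main}
Let $\{\cN^{\bth}_{A\to B}\}_{\bth}$ be a differentiable family of finite-dimensional channels, and let $W\geq0$ with $\Tr[W]=1$. Every sequential strategy with $n$ channel uses and a locally unbiased estimator satisfies
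\begin{equation}\label{eq:main}
\Tr[W\Cov(\bth)]\geq\frac{1}{n\,\IF(\bth,W;\{\cN^{\bth}_{A\to B}\}_{\bth})}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $J$ and $\Tr[W\Cov(\bth)]$ are finite. By enlarging the memory with systems that the measurement ignores, we may also assume that the initial state is a unit vector $\ket{\psi_1}$ and that each $\mathcal{S}^t$ is an isometry $S_t$. With $V$ and $U_r$ from Lemma~\ref{lem:factor}, define
\begin{equation}
\ket{\psi}\coloneqq VS_{n-1}V\cdots S_1V\ket{\psi_1},
\end{equation}
where the $t$th application of $V$ maps $A_t$ to $B_tE_t$, and $E_t$ is not touched again. Let $\ket{\phi_{r,t}}$ be the same expression with the $t$th $V$ replaced by $U_r$, and put $\ket{\phi_r}\coloneqq\sum_{t=1}^n\ket{\phi_{r,t}}$. The product rule applied to \eqref{eq:final-state}, together with \eqref{eq:factor}, gives
\begin{equation}\label{eq:born}
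p_{\bth}(x)=\bra{\psi}\Lambda_x\ket{\psi},\qquad\nabla_rp_{\bth}(x)=\bra{\phi_r}\Lambda_x\ket{\psi}.
\end{equation}

If $s<t$, then $\langle\phi_{r,t}|\phi_{r,s}\rangle=0$: the isometries applied after the $t$th use cancel, which exposes the factor $U_r^\dag V=0$. The same cancellation gives $\Vert\phi_{r,t}\Vert^2=\bra{\psi_t}U_r^\dag U_r\ket{\psi_t}$, where $\ket{\psi_t}$ is the unit vector that enters the $t$th use. The Pythagorean theorem and \eqref{eq:orth-norm} therefore yield
\begin{equation}\label{eq:pythagoras}
\sum_r\Vert\phi_r\Vert^2=\sum_{t=1}^n\bra{\psi_t}\sum_rU_r^\dag U_r\ket{\psi_t}\leq nJ.
\end{equation}

Finally, set $e_r(x)\coloneqq\sum_j\langle w_r|j\rangle(\hat\theta_j(x)-\theta_j)$. Then $\sum_{r,x}|e_r(x)|^2p_{\bth}(x)=\Tr[W\Cov(\bth)]$, and \eqref{eq:unbiased} gives $\sum_{r,x}e_r(x)\nabla_rp_{\bth}(x)=\sum_r\langle w_r|w_r\rangle=1$. Hence
\begin{align}
1&=\Big|\sum_{r,x}e_r(x)\bra{\phi_r}\Lambda_x\ket{\psi}\Big|^2\\
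&\leq\Big(\sum_{r,x}\bra{\phi_r}\Lambda_x\ket{\phi_r}\Big)\Big(\sum_{r,x}|e_r(x)|^2\bra{\psi}\Lambda_x\ket{\psi}\Big)\\
&\leq nJ\,\Tr[W\Cov(\bth)].
\end{align}
The equality uses \eqref{eq:born}. The first inequality is Cauchy--Schwarz for the families of vectors $\Lambda_x^{1/2}\ket{\phi_r}$ and $e_r(x)\Lambda_x^{1/2}\ket{\psi}$. The second uses $\sum_x\Lambda_x=I$ and \eqref{eq:pythagoras}.
\end{proof}

In particular, when $J$ is finite, no sequential strategy with a locally unbiased estimator attains Heisenberg scaling of $\Tr[W\Cov(\bth)]$.

\section{Explicit Formula and Amortized Fisher Information}

The proof of Theorem~\ref{thm:main} is complete, and it uses nothing from this section. Here we recover two results that \cite{KW21b} establishes on the way to that theorem. Both follow from Lemma~\ref{lem:factor} and the following converse.

\begin{lemma}\label{lem:converse}
Let $\{\rho^{\bth}\}_{\bth}$ be a differentiable family of states. Suppose that, at the given $\bth$, there are vectors with $\rho=\Tr_E\op{\psi}{\psi}$ and $\nabla_r\rho=\Tr_E\op{\psi}{\phi_r}$ for all $r$. Then $\IF(\bth,W;\{\rho^{\bth}\}_{\bth})\leq\sum_r\Vert\phi_r\Vert^2$.
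\end{lemma}

\begin{proof}
Arrange the coefficients of $\ket{\psi}$ and $\ket{\phi_r}$ into matrices $\Psi$ and $\Phi_r$ whose columns are indexed by a basis of $E$. Then $\rho=\Psi\Psi^\dag$ and $\nabla_r\rho=\Psi\Phi_r^\dag$, so that \eqref{eq:finite} holds. The $r$th term of \eqref{eq:state-value} is $\Tr[\Phi_r\Psi^\dag\rho^{-1}\Psi\Phi_r^\dag]$. This is at most $\Tr[\Phi_r\Phi_r^\dag]=\Vert\phi_r\Vert^2$, because $\Psi^\dag\rho^{-1}\Psi$ is an orthogonal projection.
\end{proof}

\begin{proposition}\label{prop:formula}
The value $J$ is finite if and only if $\Gamma^{\cN}$ satisfies \eqref{eq:finite}, and in that case
\begin{equation}
J=\Big\Vert\sum_{j,k}\bra{k}W\ket{j}\Tr_B[(\partial_j\Gamma^{\cN})(\Gamma^{\cN})^{-1}(\partial_k\Gamma^{\cN})]\Big\Vert_\infty .
\end{equation}
\end{proposition}

\begin{proof}
We have already seen that \eqref{eq:finite} is necessary. Suppose that it holds. Purify an arbitrary input state to $\ket{\chi}$, and apply Lemma~\ref{lem:converse} to $V\ket{\chi}$ and $U_r\ket{\chi}$, counting the purifying system as part of $E$. This gives $J\leq\Vert\sum_rU_r^\dag U_r\Vert_\infty$, and \eqref{eq:orth-norm} gives the opposite inequality. Identity \eqref{eq:sandwich} does not depend on the normalization of $\ket{\chi}$, so it holds for $\ket{\chi}=\ket{\Gamma}$. Tracing out $B$ then shows that $\Tr_B[(\nabla_r\Gamma^{\cN})^\dag(\Gamma^{\cN})^{-1}(\nabla_r\Gamma^{\cN})]=(U_r^\dag U_r)^T$. Now sum over $r$.
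\end{proof}

\begin{proposition}[Chain rule]\label{prop:chain}
For every differentiable family $\{\rho^{\bth}_{RA}\}_{\bth}$ of states,
\begin{equation}
\IF(\bth,W;\{\cN^{\bth}(\rho^{\bth}_{RA})\}_{\bth})\leq J+\IF(\bth,W;\{\rho^{\bth}_{RA}\}_{\bth}).
\end{equation}
\end{proposition}

\begin{proof}
We may assume that the right-hand side is finite. Regard $\rho^{\bth}_{RA}$ as a channel with a one-dimensional input. Its channel value equals its state value, since a parameter-independent tensor factor does not change \eqref{eq:state-value}. Lemma~\ref{lem:factor} thus provides vectors on $RAF$ with
\begin{equation}
\rho=\Tr_F\op{\psi}{\psi},\qquad\nabla_r\rho=\Tr_F\op{\psi}{\phi_r},\qquad\sum_r\Vert\phi_r\Vert^2\leq\IF(\bth,W;\{\rho^{\bth}_{RA}\}_{\bth}).
\end{equation}
By the product rule, the output family satisfies the hypothesis of Lemma~\ref{lem:converse} with environment $EF$ and vectors $V\ket{\psi}$ and $V\ket{\phi_r}+U_r\ket{\psi}$. By \eqref{eq:orth-norm}, the two summands are orthogonal and $\sum_r\Vert V\phi_r+U_r\psi\Vert^2\leq\sum_r\Vert\phi_r\Vert^2+J$.
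\end{proof}

The amortized value is the supremum of the output value minus the input value, over input families of finite value. It is at most $J$ by Proposition~\ref{prop:chain}, and constant input families show that it is at least $J$. This is the amortization collapse of \cite{KW21b}.

\section{Evaluating the Bound for a Pure Qubit Source}\label{sec:example}

A standard model shows why complex weights are part of the strength of Theorem~\ref{thm:main}. Let the channel have a one-dimensional input and prepare the qubit state proportional to $\ket{0}+(\theta_1+i\theta_2)\ket{1}$. At $\bth=0$, we have $\rho=\op{0}{0}$, $\partial_1\rho=\sigma_X$, and $\partial_2\rho=\sigma_Y$. Condition \eqref{eq:finite} fails for every real weight matrix, so these give only the trivial bound.

Now take $W=\op{w}{w}$ with $\ket{w}=[1\ \ i]^T/\sqrt{2}$. Then $\nabla\rho=\sqrt{2}\,\op{0}{1}$ satisfies \eqref{eq:finite}, although neither $\partial_1\rho$ nor $\partial_2\rho$ has its range in the support of $\rho$. We find $J=2$, and \eqref{eq:main} becomes
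\begin{equation}
\Var(\hat\theta_1)+\Var(\hat\theta_2)\geq\frac1n .
\end{equation}
This bound is attained at $\bth=0$. On each copy, measure $\sigma_X$ or $\sigma_Y$ with equal probability, report $(\pm1,0)$ or $(0,\pm1)$ according to the result, and average the $n$ reports. The estimator is locally unbiased, and each component has variance $1/(2n)$.

The SLD Fisher information matrix of $n$ copies is $4nI$, which bounds the sum of the variances only by $1/(2n)$. Thus Theorem~\ref{thm:main} does not follow from the SLD Cram\'er--Rao bound for complex $W$.

\section{Summary and Conclusion}

We gave a self-contained proof of the RLD bound of \cite{KW21b} for sequential, locally unbiased estimation of finite-dimensional channels, for every weight matrix allowed there. The definition of the RLD value bounds the operators $U_r$, trace preservation makes the contributions of different channel uses orthogonal, and the Cauchy--Schwarz inequality turns the resulting norm bound into a bound on the error. The chain rule and the explicit formula are consequences of the same factorization, and the main theorem needs neither.

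\end{document}
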